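# Critical dimensions for a superlinear obstacle problem of order 2m

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — We study the variational inequality associated with $(-\Delta)^m u=\lambda u+u^{p-1}+g$ on the cone of nonnegative functions in $H_0^m(\Omega)$. Here $\Omega\subset\mathbb R^N$ is smooth and bounded, $N>2m$, $p$ is the critical Sobolev exponent, and $g\in L^2$ is negative a.e. If $N>2(1+\sqrt2)m$, there is a nontrivial solution for every $\lambda>0$. If $N<2(1+\sqrt2)m$, $\Omega$ is strictly star-shaped and $g$ is constant, there is none for $\lambda$ below a positive threshold, which has the exact order $|g|^{4m/(N+2m)}$ as $|g|\to\infty$. In particular, Szulkin's existence theorem for $m=1$, as a statement about all $\Omega$ and $g$, extends to the critical exponent precisely when $\lambda>0$ and $N\ge5$.

## INTRODUCTION

Our aim is to determine how far an existence theorem for variational inequalities, due to Szulkin, can be extended. Let $\Omega\subset\mathbb R^N$ be a bounded domain of class $C^\infty$, let $N>2m$, and put
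$$\mathbb K=\{u\in H_0^m(\Omega):u\ge0\text{ a.e.}\}.$$
Given $\lambda\in\mathbb R$ and $g\in L^2(\Omega)$ with $g<0$ a.e., consider the problem
$$u\in\mathbb K:\quad \int_\Omega D^mu\cdot D^m(v-u)\ge\int_\Omega(\lambda u+u^{p-1}+g)(v-u)\qquad\forall v\in\mathbb K.\tag{1}$$
It always has the solution $u=0$. Szulkin [20, Theorem 5.1] used his mountain pass theorem for lower semicontinuous functions to find a second one, for all $\lambda$ and $g$, when $m=1$ and $2<p<p^*$. Here $p^*=2N/(N-2m)$. We treat $p=p^*$, for every $m$.

For the equation $(-\Delta)^mu=\lambda u+u^{p^*-1}$ the dividing dimension is $4m$. When $m=1$, Brezis and Nirenberg [6] showed that positive solutions exist for all small $\lambda>0$ if $N\ge4$, but not in strictly star-shaped domains of $\mathbb R^3$. Pucci and Serrin [15] called a dimension *critical* if nontrivial radial solutions in a ball are absent for small $\lambda>0$, and conjectured that the critical dimensions are $2m<N<4m$. Grunau [10] proved this for positive radial solutions; see [9] for an account and [7] for recent work on solutions of bounded energy. Jannelli [12] related this range to the local square integrability of the fundamental solution.

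For (1) the dividing dimension turns out to be $2(1+\sqrt2)m$. Above it, there is a nontrivial solution for all $\Omega$, all $g$ as above and all $\lambda>0$ (Theorem 2.3). Suppose on the other hand that
$$2m<N<2(1+\sqrt2)m,\tag{2}$$
that $\Omega$ is strictly star-shaped and that $g\equiv-\mu<0$. Then the infimum $\lambda^*(\mu)$ of those $\lambda$ for which (1) has a nontrivial solution is positive (Theorem 4.2). No symmetry, energy bound or additional regularity of solutions is assumed. Thus $N=3,4$ are critical for $m=1$, and $N=5,\dots,9$ for $m=2$.

We also find the size of $\lambda^*(\mu)$. Let
$$\Lambda(\mu)=\begin{cases}\mu^{4m/(N+2m)}&\text{if }\mu\ge1,\\ 1&\text{if }\mu<1,\ N<4m,\\ 1/\log(e/\mu)&\text{if }\mu<1,\ N=4m,\\ \mu^{2(N-4m)/(N-2m)}&\text{if }\mu<1,\ N>4m.\end{cases}$$
Under the same assumptions, $\lambda^*(\mu)$ lies between two positive constant multiples of $\Lambda(\mu)$ for $\mu\ge1$. If $m\le2$ or $\Omega$ is an ellipsoid, this holds for all $\mu>0$ (Corollary 4.4).

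Existence results for other second order variational inequalities with critical growth can be found in [13] [2]. Perera, Shivaji and Sim [14] obtained positive solutions of the second order equation with $g\equiv-\mu$ when $\mu$ is small, depending on $\lambda$. For $m=1$ and constant $g$, radial solutions of compact support belong to the theory of ground states, see [8]. We know of no earlier result which identifies the range (2).

The existence proof follows the method of [6], with a cut-off radius that shrinks at a suitable rate. The main work lies in nonexistence. As in [6], we combine a Pohozaev inequality with an upper bound for $\int u^2$. The bound used there comes from linear $L^1$ theory, which gives $L^2$ estimates only if $N<4m$. We use the nonlinear term as well, on balls whose radii are selected by the solution. This requires the fundamental solution to be locally integrable to the power $(N+2m)/4m$, which is exactly condition (2).

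Section 1 lists the known results that we need, and Section 2 deals with existence. The bound for $\int u^2$ is proved in Section 3 and applied in Section 4.

## 1. PRELIMINARIES

Functions in $H_0^m=H_0^m(\Omega)$ are extended by zero, and integrals are over $\Omega$ unless otherwise indicated. We write $D^mu$ for the tensor of all derivatives of order $m$, and
$$(u,v)=\int D^mu\cdot D^mv,\qquad\|u\|^2=(u,u).$$
If $u\in H_0^m$ and $\varphi\in C^\infty(\overline\Omega)$, then $(u,\varphi)=\int u(-\Delta)^m\varphi$. Let $d(x)=\operatorname{dist}(x,\partial\Omega)$ and $\Omega_\tau=\{x\in\Omega:d(x)<\tau\}$. The domain is *strictly star-shaped* if, after a translation, $x\cdot n>0$ on $\partial\Omega$, where $n$ is the outer normal.

Except in Remark 4.5 we take $p=p^*$. Put
$$a=\frac{N-2m}2,\qquad s=p-1=\frac{N+2m}{N-2m},\qquad s'=\frac{N+2m}{4m},\qquad q=\frac N{N-2m}.$$
Then $1/s+1/s'=1$. For $N>2m$, each of the following inequalities is equivalent to (2):
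$$N^2-4m^2<4mN,\qquad s'<q,\qquad s\,\frac{N-4m}{2m}<1.\tag{3}$$

Define
$$\Phi(u)=\frac12\|u\|^2-\frac\lambda2\int u^2-\frac1p\int|u|^p-\int gu .$$
Solutions of (1) are the critical points, in the sense of [20], of the sum of $\Phi$ and the indicator function of $\mathbb K$. We say that $(\mathrm{PS})_b$ holds if every sequence $(u_n)\subset\mathbb K$ with $\Phi(u_n)\to b$ and
$$\langle\Phi'(u_n),v-u_n\rangle\ge-\varepsilon_n\|v-u_n\|\quad\forall v\in\mathbb K,\qquad 0\le\varepsilon_n\to0,\tag{4}$$
has a convergent subsequence.

**1.1. PROPOSITION** [20, Theorem 3.2]. — *Suppose that $\Phi\ge\alpha>0$ on $\{u\in\mathbb K:\|u\|=r\}$, and that $\Phi(w)\le0$ for some $w\in\mathbb K$ with $\|w\|>r$. Let $b$ be the infimum of $\max\Phi$ over the paths in $\mathbb K$ from $0$ to $w$. If $(\mathrm{PS})_b$ holds, then (1) has a solution $u$ with $\Phi(u)=b\ge\alpha$.*

In [20] compactness is assumed at all levels. It enters the proof only through Lemma 2.1 of that paper, at the level $b$.

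Let $S$ be the best constant in $S\|u\|_{L^p(\mathbb R^N)}^2\le\int_{\mathbb R^N}|D^mu|^2$, and let $E=S^{N/2m}$.

**1.2. PROPOSITION** [19]. — *A positive multiple $U$ of $(1+|x|^2)^{-a}$ satisfies $\int_{\mathbb R^N}|D^mU|^2=\int_{\mathbb R^N}U^p=E$.*

Let $G$ be the Green function of $(-\Delta)^m$ in $\Omega$ with Dirichlet conditions. It may change sign. Set
$$H(x,y)=\frac{d(x)^md(y)^m}{|x-y|^{N-2m}\,(|x-y|+d(x))^{2m}}.$$

**1.3. PROPOSITION.** — *There are $c,C>0$, depending on $\Omega$ and $m$, such that*
$$|G(x,y)|\le CH(x,y),\qquad G(x,y)\ge cH(x,y)-Cd(x)^md(y)^m.$$

See [21] for $m=1$, Grunau, Robert and Sweers [11] for $m=2$, and Pulst [16] for general $m$; cf. also [18]. These authors use the kernel $|x-y|^{2m-N}\min\{1,(d(x)d(y)/|x-y|^2)^m\}$. It is comparable to $H$, because $|x-y|^2+d(x)d(y)$ is comparable to $(|x-y|+d(x))^2$. Since $d(y)\le|x-y|+d(x)$, we also have
$$|G(x,y)|\le Cd(x)^m|x-y|^{m-N}.\tag{5}$$

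Finally, we use Vitali's lemma in the following form. A family of balls with bounded radii contains a countable disjoint subfamily such that every ball of the family lies in the fivefold enlargement of a selected one.

## 2. EXISTENCE OF SOLUTIONS

In this section $g\in L^2$ and $g<0$ a.e.

**2.1. LEMMA.** — *If $\sup_{t\ge0}\Phi(tw)<mE/N$ for some $w\in\mathbb K\setminus\{0\}$, then (1) has a nontrivial solution.*

*Proof.* — The embedding $H_0^m\subset L^2$ is compact, and $\int|gu|$ is a continuous norm on $L^2$. By Ehrling's lemma,
$$|\lambda|\int u^2\le\tfrac12\|u\|^2+C\Big(\int|gu|\Big)^2 .$$
If $u\in\mathbb K$ is small, the last term is at most $\int|g|u$, so that $\Phi(u)\ge\frac14\|u\|^2-C\|u\|^p$. Also $\Phi(tw)\to-\infty$ as $t\to\infty$. By Proposition 1.1 it remains to verify $(\mathrm{PS})_b$ for $b<mE/N$.

Taking $v=0$ and $v=2u_n$ in (4) gives $|\langle\Phi'(u_n),u_n\rangle|\le\varepsilon_n\|u_n\|$. Hence
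$$\frac mN\int u_n^p+\frac12\int|g|u_n=\Phi(u_n)-\frac12\langle\Phi'(u_n),u_n\rangle\le b+o(1)(1+\|u_n\|).$$
Together with $\Phi(u_n)\to b$, this yields $\|u_n\|^2\le C(1+\|u_n\|)$. So $(u_n)$ is bounded and $\limsup\int u_n^p<E$.

Along a subsequence, $u_n\to u\in\mathbb K$ weakly in $H_0^m$, strongly in $L^2$ and a.e. Put $z_n=u_n-u$. By (4) with $v=u$ and the Brezis–Lieb lemma [5],
$$\|z_n\|^2\le\int u_n^sz_n+o(1)=\int u_n^p-\int u^p+o(1)=\int|z_n|^p+o(1).$$
In particular $\limsup\int|z_n|^p<E$. Since
$$\int|z_n|^p\le\Big(E^{-1}\int|z_n|^p\Big)^{2m/N}\|z_n\|^2,$$
we conclude that $z_n\to0$. □

**2.2. LEMMA.** — *There are $\eta_0,C_0>0$, depending only on $N$ and $m$, with the following property. Let $B(x_0,2R)\subset\Omega$ and $0<\varepsilon\le R/2$, and suppose that $\int_{\Omega\cap B(x_0,r)}|g|\le\gamma r^N$ for all $r>0$. If*
$$\eta:=(\varepsilon/R)^{2a}+\gamma\varepsilon^aR^{2m}\le\eta_0\qquad\text{and}\qquad\lambda\varepsilon^{2m}\int_{|y|<R/\varepsilon}U^2>C_0\eta,$$
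*then (1) has a nontrivial solution.*

*Proof.* — Assume $x_0=0$. Fix $\chi\in C_c^\infty(B(0,2))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1)$, and let $w(x)=\chi(x/R)\,\varepsilon^{-a}U(x/\varepsilon)$. From $|D^jU(y)|\le C|y|^{-2a-j}$ we obtain
$$\|w\|^2\le E+C(\varepsilon/R)^{2a},\qquad\int w^p\ge E-C(\varepsilon/R)^N,\qquad\int w^2\ge\varepsilon^{2m}\int_{|y|<R/\varepsilon}U^2.$$
Summation over dyadic annuli gives
$$\int|g|w\le C\varepsilon^a\int_{|x|<2R}|g|\,|x|^{2m-N}\le C\gamma\varepsilon^aR^{2m}.$$
Therefore
$$\Phi(tw)\le E\Big(\frac{t^2}2-\frac{t^p}p\Big)+C\eta(t+t^p)-\frac{\lambda t^2}2\int w^2 .$$
The first term attains its maximum $mE/N$ only at $t=1$, and $\lambda>0$. If $\eta_0$ is small, the supremum over $t\notin[\frac12,2]$ is thus less than $mE/N$. On $[\frac12,2]$ we have
$$\Phi(tw)\le \frac{mE}N+C\eta-\frac\lambda8\int w^2<\frac{mE}N$$
if $C_0$ is large. Now apply Lemma 2.1. □

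**2.3. THEOREM.** — *Let $g\in L^2$, $g<0$ a.e. If $N>2(1+\sqrt2)m$, then (1) has a nontrivial solution for every $\lambda>0$. For any $N>2m$ it has one when $\lambda$ is sufficiently large.*

*Proof.* — Let $x_0\in\Omega$ be a Lebesgue point of $g$, so that a finite $\gamma$ as in Lemma 2.2 exists. For small $\varepsilon$ take $R=\varepsilon^{a/N}$. Then $\varepsilon/R\to0$ as $\varepsilon\to0$, and
$$\eta=(1+\gamma)\,\varepsilon^{(N^2-4m^2)/2N}.$$
If $N>2(1+\sqrt2)m$, the exponent exceeds $2m$. So for any $\lambda>0$ the lemma applies once $\varepsilon$ is small. For the second assertion, fix a small $\varepsilon$ and then take $\lambda$ large. □

**2.4. THEOREM.** — *Assume (2) and let $g\equiv-\mu<0$. There is a constant $C=C(\Omega,m)$ such that (1) has a nontrivial solution whenever $\lambda\ge C\Lambda(\mu)$.*

*Proof.* — Fix a ball $B(x_0,2R_0)\subset\Omega$ and put $\bar\mu=\min\{1,\mu\}$. Choose
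$$R=R_0\min\{1,\mu^{-2/(N+2m)}\},\qquad\varepsilon=\kappa R\,\bar\mu^{1/a},\qquad0<\kappa\le\tfrac12.$$
We may take $\gamma=C\mu$, and then $\eta\le C\kappa^a\bar\mu^2$. Fix $\kappa$, independently of $\mu$, so that $\eta\le\eta_0$.

For $L\ge2$, the integral $\int_{|y|<L}U^2$ is at least a constant multiple of $L^{4m-N}$, $\log L$ or $1$, according as $N<4m$, $N=4m$ or $N>4m$. In each of the four cases in the definition of $\Lambda$ this gives
$$\varepsilon^{2m}\int_{|y|<R/\varepsilon}U^2\ge c\,\bar\mu^2/\Lambda(\mu).$$
Lemma 2.2 completes the proof. □

## 3. ESTIMATES FOR SUPERSOLUTIONS

In this section we assume (2), but $\Omega$ need not be star-shaped. We fix $\mu>0$ and a function $u\in\mathbb K$ such that
$$(u,\varphi)+\mu\int\varphi\ge\int u^s\varphi\qquad\forall\varphi\in\mathbb K.\tag{6}$$
All constants depend only on $\Omega$ and $m$. As a substitute for the boundary integral of $|D^mu|^2$ we use
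$$T(u)=\liminf_{\tau\to0}\frac1\tau\int_{\Omega_\tau}|D^mu|^2\in[0,\infty].$$

**3.1. LEMMA.** — *i) $\int u\le C(1+\mu)$.*

*ii) If $m\le2$ or $\Omega$ is an ellipsoid, then $\int u\le C(\mu+T(u)^{1/2})$.*

*Proof.* — i) Near $\partial\Omega$ the function $d$ is smooth, and $(-\Delta)^md^{2m}=(-1)^m(2m)!+O(d)$. Choose first $M$ large and then $\tau$ small. The function $\zeta=d^m-(-1)^mMd^{2m}$ then satisfies $\zeta\ge d^m/2$ and $(-\Delta)^m\zeta\le-1$ in $\Omega_{2\tau}$. Extend it from $\Omega_\tau$ to a smooth positive function in $\Omega$. We obtain
$$\zeta\in\mathbb K\cap C^\infty(\overline\Omega),\qquad\zeta\ge cd^m,\qquad(-\Delta)^m\zeta\le-1+C\zeta.\tag{7}$$
Taking $\varphi=\zeta$ in (6) gives $\int u\le\int(Cu-u^s+\mu)\zeta\le C(1+\mu)$.

ii) There is a function $\varphi_0\in C^\infty(\overline\Omega)$ with $\Delta^m\varphi_0=0$ and $cd^{m-1}\le\varphi_0\le Cd^{m-1}$. For $m=1$ take $\varphi_0=1$. For $m=2$ take the solution of $-\Delta\varphi_0=1$ vanishing on $\partial\Omega$. For an ellipsoid $\{Q<1\}$ take the polynomial $(1-Q)^{m-1}$, which has degree $2m-2$.

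Let $\varphi_1\in H_0^m$ solve $(-\Delta)^m\varphi_1=1$. For large $M$, the function $\varphi=M\varphi_0-\varphi_1$ is nonnegative and $(-\Delta)^m\varphi=-1$. Let $0\le\chi_\tau\le1$ be a cut-off function which equals $1$ in $\Omega_{\tau/2}$, vanishes outside $\Omega_\tau$, and satisfies $|D^j\chi_\tau|\le C\tau^{-j}$. Since $\varphi$ is smooth and $O(d^{m-1})$, we have $|D^m(\chi_\tau\varphi)|\le C/\tau$. Testing (6) with $(1-\chi_\tau)\varphi$, we find
$$\int u\le C\mu+|(u,\chi_\tau\varphi)|\le C\mu+C\Big(\frac1\tau\int_{\Omega_\tau}|D^mu|^2\Big)^{1/2}.$$
Take the lower limit as $\tau\to0$. □

The next lemma is the only step in which (2) is used.

**3.2. LEMMA.** — *Let $B(x,4r)\subset\Omega$ and $A=r^{-N}\int_{B(x,4r)}u+\mu r^{2m}$. Then*
$$\Lambda(\mu)\int_{B(x,r)}u^2\le Cr^{N-2m}A^2.$$

*Proof.* — Write $B_j=B(0,j)$ and $v(y)=u(x+ry)/A$. We have to show that
$$\Lambda(\mu)\int_{B_1}v^2\le Cr^{-2m}.\tag{8}$$
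By (6), in the sense of distributions on $B_4$,
$$\sigma:=(-\Delta)^mv+\mu r^{2m}/A\ \ge\ r^{2m}A^{s-1}v^s.$$
So $\sigma$ is a nonnegative measure. Since $\int_{B_4}v\le1$ and $\mu r^{2m}\le A$, testing with a fixed cut-off function gives $\sigma(B_3)\le C$. Consequently
$$\int_{B_1}v^s\le Cr^{-2m}A^{1-s}\le CZ,\qquad Z:=\mu^{1-s}r^{-2ms}.\tag{9}$$

The restriction of $(-\Delta)^mv$ to $B_3$ is a measure of total variation at most $C$. Its convolution with the fundamental solution $c|y|^{2m-N}$ is bounded in weak $L^q$. The difference between $v$ and this convolution is polyharmonic in $B_3$ and bounded in $L^1(B_3)$, hence bounded in $B_1$. Thus
$$|\{y\in B_1:v(y)>t\}|\le Ct^{-q}\qquad\forall t>0.\tag{10}$$

Suppose $\mu\ge1$. Since $s'<q$ by (3), we obtain from (9) and (10)
$$\int_{B_1}v^2\le\|v\|_{L^s(B_1)}\|v\|_{L^{s'}(B_1)}\le CZ^{1/s}=C\mu^{-4m/(N+2m)}r^{-2m},$$
which is (8).

Suppose $\mu<1$. Note that $r\le\operatorname{diam}\Omega$, so $Z\ge c$. If $N<4m$, then $q>2$, and (8) follows from (10) alone. If $N\ge4m$, then $q\le2<s$, because (2) implies $N<6m$. Splitting at a height $L\ge1$, we get
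$$\int_{B_1}v^2\le C+C\int_1^Lt^{1-q}\,dt+CL^{2-s}Z.$$
Choose $L^{s-q}=1+Z$. For $N=4m$ the right-hand side is at most
$$C\log(2+Z)\le C\log(e/\mu)\,r^{-2m}.$$
For $N>4m$ it is at most $CZ^\beta$, where $\beta=(2-q)/(s-q)=(N-4m)/2m$. Now $Z^\beta=\Lambda(\mu)^{-1}r^{-2ms\beta}$, and $s\beta<1$ by (3). Hence (8) holds in all cases. □

We shall use this lemma at the radius for which the two terms of $A$ are comparable. For $x\in\Omega$ define
$$\rho(x)=\sup\Big\{r\ge0:\int_{B(x,r)}u\ge\mu r^{N+2m}\Big\}.$$
This function is bounded, and it is positive at almost every point where $u>0$. By continuity in $r$,
$$\int_{B(x,r)}u\le\mu r^{N+2m}\quad\text{for }r\ge\rho(x),\qquad\text{with equality for }r=\rho(x).\tag{11}$$

**3.3. LEMMA.** — *If the balls $B(x_i,r_i)$ are disjoint, $x_i\in\Omega$ and $0<r_i\le\rho_i:=\rho(x_i)$, then*
$$\mu\sum_ir_i^N\rho_i^{2m}\le C\int u.$$

*Proof.* — Apply Vitali's lemma to the balls $B(x_i,\rho_i)$, and let $J$ be the set of selected indices. Assign to each $i$ an index $j\in J$ with $B(x_i,\rho_i)\subset B(x_j,5\rho_j)$. The indices $i$ assigned to a given $j$ satisfy $\rho_i\le5\rho_j$ and, by disjointness, $\sum r_i^N\le(5\rho_j)^N$. Hence by (11),
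$$\mu\sum_ir_i^N\rho_i^{2m}\le C\sum_{j\in J}\mu\rho_j^{N+2m}=C\sum_{j\in J}\int_{B(x_j,\rho_j)}u\le C\int u.\qquad\square$$

When $\rho(x)$ is not small compared with $d(x)$, we need a quantitative boundary point lemma. For superharmonic functions an estimate of this kind is in [3]. The version below is local and does not require $G\ge0$. Put
$$k(z)=\operatorname*{ess\,inf}_{\Omega\cap B(z,2d(z))}\frac u{d^m}.$$

**3.4. LEMMA.** — *Let $z\in\Omega$ and $\delta=d(z)$, and suppose that $\rho(z)\ge\delta/40$. Then*
$$\delta^{-N-m}\int_{B(z,\delta/2)}u\le C\Big(k(z)+\mu\rho(z)^m+\int u\Big).$$

*Proof.* — Choose $h_1\in C_c^\infty(B(z,3\delta/4))$ such that $0\le h_1\le\delta^{-N-m}$ and $h_1=\delta^{-N-m}$ on $B(z,\delta/2)$. Let $h_2\in C_c^\infty(\Omega\cap B(z,2\delta))$ be any nonnegative function with $\int h_2d^m=1$. Set
$$P(y)=d(y)^m(|y-z|+\delta)^{-N}.$$
For $x$ in the support of $h_1$, $d(x)$ is comparable to $\delta$, and $|x-y|+d(x)$ is comparable to $|y-z|+\delta$. Moreover,
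$$\int_{B(z,\delta)}|x-y|^{2m-N}dx\le C\delta^N(|y-z|+\delta)^{2m-N}.$$
For $x$ in the support of $h_2$ we have $|x-y|+d(x)\le5(|y-z|+\delta)$. It follows that
$$\int H(x,y)h_1(x)\,dx\le CP(y),\qquad\int H(x,y)h_2(x)\,dx\ge cP(y).$$

Let $h=Mh_2-h_1$, and let $\varphi\in H_0^m\cap C^\infty(\overline\Omega)$ solve $(-\Delta)^m\varphi=h$. By Proposition 1.3 we can fix $M=M(\Omega,m)$ so that
$$\varphi\ge P-Cd^m\quad\text{in }\Omega.\tag{12}$$
Note that $\int|h|d^m\le C$. Put $R=80\rho(z)$. Then $R\ge2\delta$, so $h$ is supported in $B(z,R)$. We claim that
$$0\le\int uh+C\Big(\mu R^m+\int u\Big).\tag{13}$$

Suppose first that $R\le r_0$, where $r_0=r_0(\Omega,m)$ is small. In $\Omega\cap B(z,4R)$ we have $P\ge(5R)^{-N}d^m$, so $\varphi\ge0$ there by (12). From (5),
$$\int_{\Omega\cap B(z,4R)}|\varphi|\le CR^m,\qquad|\varphi|\le CR^{m-N}\quad\text{in }\Omega\setminus B(z,2R).$$
Outside $B(z,R)$ the function $\varphi$ is polyharmonic, and it has zero Dirichlet data on $\partial\Omega$. The local interior and boundary estimates [1], rescaled to balls of radius comparable to $R$, give
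$$|D^j\varphi(y)|\le CR^{m-N-j}\qquad\text{for }y\in\Omega,\quad3R\le|y-z|\le4R,\quad j\le2m.$$
Take $\chi\in C_c^\infty(B(z,4R))$ with $0\le\chi\le1$, $\chi=1$ on $B(z,3R)$ and $|D^j\chi|\le CR^{-j}$. Then $\chi\varphi\in\mathbb K$. The function $(-\Delta)^m(\chi\varphi)-h$ is supported in $B(z,4R)$ and bounded by $CR^{-N-m}$. So (6) and (11) yield
$$0\le\int uh+CR^{-N-m}\int_{B(z,4R)}u+C\mu R^m\le\int uh+C\mu R^m.$$

Suppose now that $R>r_0$. By (7) and (12), $\varphi+C\zeta\in\mathbb K$ for a suitable $C$, and $\int|\varphi|\le C$ by (5). Testing (6) with this function gives $0\le\int uh+C\int u+C\mu$. Since $R>r_0$, (13) follows again.

Inequality (13) says that $\int uh_1\le M\int uh_2+C(\mu R^m+\int u)$. The infimum of $\int uh_2$ over all admissible $h_2$ is $k(z)$, and the lemma is proved. □

**3.5. PROPOSITION.** — *If (2) holds and $u\in\mathbb K$ satisfies (6), then*
$$\Lambda(\mu)\int u^2\le C\Big(\mu\int u+T(u)+\Big(\int u\Big)^2\Big).$$

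*Proof.* — For each $x\in\Omega$ with $\rho(x)>0$, consider the ball with centre $x$ and radius $\min\{\rho(x),d(x)/40\}$. By Vitali's lemma there are disjoint balls $B(x_i,r_i)$ in this family such that the balls $B(x_i,5r_i)$ cover almost all of $\{u>0\}$. Write $\rho_i=\rho(x_i)$ and $d_i=d(x_i)$. Lemma 3.2 gives
$$\Lambda(\mu)\int u^2\le C\sum_ir_i^Nb_i^2,\qquad b_i:=r_i^{-N-m}\int_{B(x_i,20r_i)}u+\mu r_i^m.$$
If $r_i=\rho_i$, then $b_i\le C\mu\rho_i^m$ by (11). Let $J$ be the set of the remaining indices. For $i\in J$ we have $r_i=d_i/40<\rho_i$, and Lemma 3.4 gives
$$b_i\le C\Big(k(x_i)+\mu\rho_i^m+\int u\Big).$$
Using Lemma 3.3 and $\sum r_i^N\le C$, we obtain
$$\Lambda(\mu)\int u^2\le C\mu\int u+C\Big(\int u\Big)^2+C\sum_{i\in J}d_i^Nk(x_i)^2.\tag{14}$$

It remains to estimate the last sum. Let $J'\subset J$ be finite. Each $B(x_i,2d_i)$ contains a ball of radius $d_i$ centred on $\partial\Omega$. So for all small $\tau$ and all $i\in J'$,
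$$|\Omega_\tau\cap B(x_i,2d_i)|\ge c\,\tau d_i^{N-1}.$$
By the definition of $k$,
$$\sum_{i\in J'}d_i^Nk(x_i)^2\le\frac C\tau\int_{\Omega_\tau}\frac{u^2}{d^{2m}}\sum_{i\in J'}d_i\mathbf 1_{B(x_i,2d_i)}.$$
The balls $B(x_i,d_i/40)$, $i\in J$, are disjoint. A given point therefore lies in at most $C$ of the balls $B(x_i,2d_i)$ with $d_i$ in a given dyadic interval. Hence the sum under the integral sign is at most $C\operatorname{diam}\Omega$.

The one-dimensional Hardy inequality, applied $m$ times along the normals to $\partial\Omega$, gives
$$\int_{\Omega_\tau}\frac{u^2}{d^{2m}}\le C\int_{\Omega_\tau}|D^mu|^2$$
with $C$ independent of small $\tau$. Taking the lower limit as $\tau\to0$, we find $\sum_{i\in J'}d_i^Nk(x_i)^2\le CT(u)$. Since $J'$ was arbitrary, the result follows from (14). □

## 4. CRITICAL DIMENSIONS

Solutions of (1) need not be smooth, so we derive a Pohozaev inequality by comparing $u$ with its dilations. A similar use of dilations is made in [17]. The splitting of the critical term is that of Brezis and Kato [4].

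**4.1. LEMMA.** — *Let $N>2m$, let $\Omega$ be strictly star-shaped and let $g\equiv-\mu\le0$. There is a constant $c=c(\Omega)>0$ such that every solution of (1) satisfies*
$$c\,T(u)+\frac{N+2m}2\,\mu\int u\le m\lambda\int u^2.$$

*Proof.* — Since $x\cdot n>0$ on $\partial\Omega$, there is $c_0>0$ such that $(1+t)^{-1}\Omega\subset\Omega\setminus\Omega_{c_0t}$ for small $t>0$. Put $u_t(x)=u((1+t)x)$ and $w=u_t-u$. Then $u_t\in\mathbb K$ and
$$\|w\|^2\ge\int_{\Omega_{c_0t}}|D^mu|^2,\qquad\int w^2=O(t^2).\tag{15}$$
The second relation holds because $u\in H^1(\mathbb R^N)$ has compact support.

By (1), $\langle\Phi'(u),w\rangle\ge0$. So Taylor's formula gives
$$\Phi(u_t)-\Phi(u)\ge\frac12\|w\|^2-\frac\lambda2\int w^2-\frac s2\int(u^{p-2}+u_t^{p-2})w^2.$$
Write $u^{p-2}$ as the sum of a bounded function and a function with small norm in $L^{N/2m}$. Dilation gives a splitting of $u_t^{p-2}$ with no larger norms. By the inequalities of Hölder and Sobolev,
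$$\Phi(u_t)-\Phi(u)\ge\frac14\|w\|^2-C'\int w^2,\tag{16}$$
where $C'$ may depend on $u$ and $\lambda$, but not on $t$.

On the other hand,
$$\Phi(u_t)=\frac12(1+t)^{-2a}\|u\|^2-(1+t)^{-N}\int\Big(\frac\lambda2u^2+\frac1pu^p-\mu u\Big).$$
Taking $v=0$ and $v=2u$ in (1), we see that $\|u\|^2=\int(\lambda u^2+u^p-\mu u)$. Hence
$$\frac d{dt}\Phi(u_t)\Big|_{t=0}=m\lambda\int u^2-\Big(a-\frac Np\Big)\int u^p-\frac{N+2m}2\,\mu\int u.\tag{17}$$
The middle term vanishes, since $a=N/p$. Divide (16) by $t$, use (15), and let $t\to0$. This gives the assertion with $c=c_0/4$. □

**4.2. THEOREM.** — *Let $2m<N<2(1+\sqrt2)m$, let $\Omega$ be strictly star-shaped and let $g\equiv-\mu<0$. There is a constant $c=c(\Omega,m)>0$ such that $u=0$ is the only solution of (1) whenever*
$$\lambda<c\min\{1,\mu\}\,\Lambda(\mu).$$
*If $m\le2$ or $\Omega$ is an ellipsoid, the factor $\min\{1,\mu\}$ can be omitted.*

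*Proof.* — Let $u\ne0$ be a solution. By Lemma 4.1, $\lambda>0$ and
$$\mu\int u+T(u)\le C\lambda\int u^2.\tag{18}$$
Taking $v=u+\varphi$ in (1), we see that (6) holds. By i) of Lemma 3.1,
$$\Big(\int u\Big)^2\le C(1+\mu^{-1})\,\mu\int u.$$
So Proposition 3.5 and (18) give
$$\Lambda(\mu)\int u^2\le C(1+\mu^{-1})\,\lambda\int u^2,$$
which proves the first assertion.

If $m\le2$ or $\Omega$ is an ellipsoid, ii) of Lemma 3.1 and Young's inequality give $(\int u)^2\le C(\mu\int u+T(u))$. The same argument now yields $\Lambda(\mu)\le C\lambda$. □

**4.3. COROLLARY.** — *Let $N>2m$, $\lambda\in\mathbb R$, and let $\Omega$ be strictly star-shaped. Problem (1) with $p=p^*$ has a nontrivial solution for every $g\in L^2$ with $g<0$ a.e. if and only if*
$$\lambda>0\qquad\text{and}\qquad N>2(1+\sqrt2)m.$$

*Proof.* — Sufficiency is Theorem 2.3. If $\lambda\le0$, take $g\equiv-1$ and use Lemma 4.1. If the condition on $N$ fails, then (2) holds, since $2(1+\sqrt2)m$ is irrational. As $\Lambda(\mu)\to\infty$ when $\mu\to\infty$, Theorem 4.2 applies to $g\equiv-\mu$ with $\mu$ large. □

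**4.4. COROLLARY.** — *Assume (2) and let $\Omega$ be strictly star-shaped. There are $c,C>0$, depending on $\Omega$ and $m$, such that*
$$c\,\Lambda(\mu)\le\lambda^*(\mu)\le C\,\Lambda(\mu)$$
*for all $\mu\ge1$. If $m\le2$ or $\Omega$ is an ellipsoid, this holds for all $\mu>0$.*

*Proof.* — Combine Theorems 2.4 and 4.2. □

For $m\ge3$ and a general strictly star-shaped domain, we have not determined the order of $\lambda^*(\mu)$ as $\mu\to0$.

**4.5. REMARK.** — Within the class of bounded solutions, Theorem 2.3 does not extend to all $\lambda>0$ for any $p>p^*$. Let $\Omega$ be strictly star-shaped and $g\equiv-\mu<0$. For a bounded solution, the proof of (16) and (17) remains valid, and now $a>N/p$. Hence
$$\int(u^p+\mu u)\le C\lambda\int u^2,$$
with $C$ depending on $N$, $m$ and $p$. By Young's inequality, $\mu^{(p-2)/(p-1)}u^2\le u^p+\mu u$. So $u=0$ unless $\lambda\ge C^{-1}\mu^{(p-2)/(p-1)}$.

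**4.6. REMARK.** — Some hypothesis on the shape of $\Omega$ is needed in Theorem 4.2. In an annulus, the radial functions in $H_0^m$ embed compactly in $L^p$. For constant $g<0$, the proof of Lemma 2.1 then gives $(\mathrm{PS})_b$ at every level in the radial class, and hence a nontrivial critical point in that class for every $\lambda$. It solves (1), because any $v\in\mathbb K$ may be replaced in (1) by its average over rotations.

## REFERENCES

[1] S. AGMON, A. DOUGLIS and L. NIRENBERG, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions, I. *Comm. Pure Appl. Math.*, t. **12**, 1959, p. 623-727.

[2] C. O. ALVES, L. M. BARROS and C. E. TORRES LEDESMA, Existence of solution for a class of variational inequality in whole $\mathbb R^N$ with critical growth: the local mountain pass case. arXiv:2011.00468.

[3] H. BREZIS and X. CABRÉ, Some simple nonlinear PDE's without solutions. *Boll. Unione Mat. Ital.* (8), t. **1-B**, 1998, p. 223-262.

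[4] H. BREZIS and T. KATO, Remarks on the Schrödinger operator with singular complex potentials. *J. Math. Pures Appl.*, t. **58**, 1979, p. 137-151.

[5] H. BREZIS and E. LIEB, A relation between pointwise convergence of functions and convergence of functionals. *Proc. Amer. Math. Soc.*, t. **88**, 1983, p. 486-490.

[6] H. BREZIS and L. NIRENBERG, Positive solutions of nonlinear elliptic equations involving critical Sobolev exponents. *Comm. Pure Appl. Math.*, t. **36**, 1983, p. 437-477.

[7] L. CARLETTI and B. PREMOSELLI, A priori bounds for energy-bounded solutions of critical polyharmonic equations. arXiv:2605.29690.

[8] A. FERRERO and F. GAZZOLA, On subcriticality assumptions for the existence of ground states of quasilinear elliptic equations. *Adv. Differential Equations*, t. **8**, 2003, p. 1081-1106.

[9] F. GAZZOLA, H.-C. GRUNAU and G. SWEERS, *Polyharmonic boundary value problems*. Lecture Notes in Math., t. **1991**, Springer, 2010.

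[10] H.-C. GRUNAU, On a conjecture of P. Pucci and J. Serrin. *Analysis*, t. **16**, 1996, p. 399-403.

[11] H.-C. GRUNAU, F. ROBERT and G. SWEERS, Optimal estimates from below for biharmonic Green functions. *Proc. Amer. Math. Soc.*, t. **139**, 2011, p. 2151-2161.

[12] E. JANNELLI, The role played by space dimension in elliptic critical problems. *J. Differential Equations*, t. **156**, 1999, p. 407-426.

[13] G. MANCINI and R. MUSINA, A free boundary problem involving limiting Sobolev exponents. *Manuscripta Math.*, t. **58**, 1987, p. 77-93.

[14] K. PERERA, R. SHIVAJI and I. SIM, A class of semipositone $p$-Laplacian problems with a critical growth reaction term. *Adv. Nonlinear Anal.*, t. **9**, 2020, p. 516-525.

[15] P. PUCCI and J. SERRIN, Critical exponents and critical dimensions for polyharmonic operators. *J. Math. Pures Appl.*, t. **69**, 1990, p. 55-83.

[16] L. PULST, *Dominance of positivity of the Green's function associated to a perturbed polyharmonic Dirichlet boundary value problem by pointwise estimates*. Dissertation, Universität Magdeburg, 2015.

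[17] X. ROS-OTON and J. SERRA, Nonexistence results for nonlocal equations with critical and supercritical nonlinearities. *Comm. Partial Differential Equations*, t. **40**, 2015, p. 115-133.

[18] I. SCHNIEDERS and G. SWEERS, Classical solutions up to the boundary to some higher order semilinear Dirichlet problems. *Nonlinear Anal.*, t. **207**, 2021.

[19] C. A. SWANSON, The best Sobolev constant. *Appl. Anal.*, t. **47**, 1992, p. 227-239.

[20] A. SZULKIN, Minimax principles for lower semicontinuous functions and applications to nonlinear boundary value problems. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, t. **3**, 1986, p. 77-109.

[21] Z. ZHAO, Green function for Schrödinger operator and conditioned Feynman-Kac gauge. *J. Math. Anal. Appl.*, t. **116**, 1986, p. 309-334.
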